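# Minimax exponents for testing the innovation density in Hölder continuous autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small a departure from a hypothesized innovation density can be detected in an autoregression of order $p$ whose autoregression function is unknown. That function is assumed bounded and $\beta$-Hölder with $0<\beta\le1$. The null density is fixed, positive and infinitely smooth. The alternatives are $s$-Hölder with $s\ge1/2$, have exponential tails and are bounded below on a fixed interval. Under these conditions we determine the exponent of the minimax separation rate, for the supremum norm and for the $L_2$ norm. There are four regimes, and we characterize when the exponent is the same as for observable innovations. In one regime, a test based on pairs of times with nearly equal lags detects features of the density that are polynomially narrower than the usual estimation error of the autoregression function. The lower bounds are proved for the dependent data by repeated integration by parts in the prior.

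*Key words:* Bickel–Rosenblatt test; innovation density; minimax testing; nonparametric autoregression.
*AMS subject classifications:* 62G10, 62M10, 62C20.

## 1 Introduction

Consider the autoregressive model

$$X_t=m(\mathbf X_{t-1})+e_t,\qquad \mathbf X_{t-1}=(X_{t-1},\dots,X_{t-p}),\tag{1.1}$$

where the innovations $e_t$ are iid with mean zero and density $f$, and $e_t$ is independent of the past. From the sample $X_{-p+1},\dots,X_n$ we wish to test $H_0:f=f_0$. The function $m$ is unknown.

For observable innovations, Bickel & Rosenblatt (1973) proposed tests based on the maximal and the quadratic deviation of a kernel density estimator. The limits of detection in that case are due to Ingster (1987, 1993). Against $s$-Hölder alternatives they are $(\log n/n)^{s/(2s+1)}$ in the supremum norm and $n^{-2s/(4s+1)}$ in the $L_2$ norm.

For unobservable innovations, the standard approach applies such statistics to residuals. Kato (2009) showed that the maximal deviation keeps its null limit law in parametric nonlinear autoregressions. Lee & Na (2002) and Lagnoux et al. (2019) treated the quadratic statistic in linear autoregressions. For nonparametric mean functions, Müller et al. (2009) and Khmaladze & Koul (2009) studied the residual empirical process, and Efromovich (2005) showed that a residual-based density estimator can match the one based on the errors. These results give conditions under which fitting $m$ does little harm. They do not say what the best test can detect when the conditions fail. We know of no earlier determination of the minimax separation rate for this problem, even in regression with independent data.

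The purpose of this paper is to find the exponent of that rate for both Bickel–Rosenblatt distances. We assume that $m$ is bounded and $\beta$-Hölder with $\beta\le1$, that $f_0$ is smooth and that $s\ge1/2$. The full conditions are in Section 2.

Let $\sigma=n^{-\beta/(2\beta+p)}$ be the usual rate for estimating $m$ (Stone, 1982). Residuals differ from innovations by about $\sigma$, so one might expect features of $f$ narrower than $\sigma$ to be undetectable. This is true for some parameters and false for others. If $\mathbf X_{t-1}$ and $\mathbf X_{u-1}$ nearly coincide, then $X_t-X_u$ reveals $e_t-e_u$ with an error much smaller than $\sigma$. We determine when such pairs improve the exponent, and prove that no test improves it further. For example, when $m$ and $f$ are Lipschitz, the $L_2$ exponent is $2/(p+5)$, whereas $\sigma=n^{-1/(p+2)}$.

Several ingredients have precedents. Close pairs of covariates are used to estimate a regression variance by Robins et al. (2008), Shen et al. (2020) and Aronow & Lopatto (2026). One of our four exponents is the variance exponent of that literature, and we also take from it the idea of hiding a rough mean function in the noise. Counts of near recurrences underlie the independence test of Brock et al. (1996). Quadratic statistics that survive unknown shifts are familiar from multi-reference alignment (Bandeira et al., 2020).

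The main difficulty is the lower bound. Both hypotheses must be mixtures over $m$, continuity of $m$ forces the random bumps to overlap, and the design is generated by the innovations themselves. We do not compute a likelihood ratio. We differentiate the power of a test along a path between the hypotheses and integrate by parts in the coefficients of the prior. This produces multiple martingale sums, which we bound by counting coincidences in an iid sequence. The method is in the spirit of Gaussian interpolation, as used for spiked matrices by El Alaoui & Jordan (2018).

Section 2 states the theorem and describes the test. Section 3 gives examples, and Section 4 contains the proofs.

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. We write $a\preceq b$ if $a\le(\log n)^Cb$ for large $n$. The constants $c,C>0$ do not depend on $n$, $m$ or $f$. The norm of $L_q(\mathbb R)$ is $\|\cdot\|_q$, and $|\cdot|$ is the maximum norm on $\mathbb R^p$.

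## 2 Main results

### 2.1 Separation rates

Fix $p\ge1$, $\beta\in(0,1]$, $s\ge1/2$ and $B>0$. We use the following conditions.

**(A1)** The function $m$ satisfies $|m(x)|\le B$ and $|m(x)-m(x')|\le B|x-x'|^\beta$ for all $x,x'\in\mathbb R^p$.

**(A2)** The null density $f_0$ is positive, infinitely differentiable and has mean zero. It satisfies $f_0(u)\le Ce^{-|u|/C}$, and every derivative of $\log f_0$ is bounded by a polynomial.

**(A3)** The density $f$ has mean zero and $s$-Hölder norm at most $L$. Moreover, $f(u)\le Le^{-|u|/L}$ on $\mathbb R$ and $f\ge1/L$ on $[-B-1,B+1]$. The constant $L$ is large enough that $f_0$ meets these bounds with $L/2$ in place of $L$.

Normal and logistic densities satisfy (A2). Under (A1) and (A3), the $p$-step transition density of $\{\mathbf X_t\}$ is at most $L^p$ everywhere and at least $L^{-p}$ on $Q=[0,1)^p$. The chain is therefore uniformly ergodic, with constants independent of $(m,f)$. Its stationary law $\pi$ has a density obeying the same two bounds. We take the process to be stationary.

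For $q\in\{2,\infty\}$, define the minimax testing risk

$$R_{n,q}(\rho)=\inf_T\Big\{\sup_m\mathrm E_{m,f_0}[T]+\sup_{m,\,f:\ \|f-f_0\|_q\ge\rho}\mathrm E_{m,f}[1-T]\Big\},$$

where $T$ ranges over all tests and $m,f$ satisfy (A1) and (A3). Put

$$\gamma=\frac p\beta,\qquad \alpha=\frac1{2+\gamma},\qquad \sigma=n^{-\alpha},$$

$$a_2=\frac2{4s+1},\qquad a_\infty=\frac1{2s+1},\qquad b_2=\frac2{4s+1+\gamma},\qquad b_\infty=\frac{2+\alpha}{4s+3+\gamma}.$$

**Theorem 2.1.** *Let $p\ge1$, $0<\beta\le1$, $s\ge1/2$ and $q\in\{2,\infty\}$, and assume (A1)–(A3). Define*

$$r_q=\min\Big\{s\,a_q,\ \ s\max(\alpha,b_q),\ \ \frac4{4+\gamma}\Big\}.\tag{2.1}$$

*(i) There is a constant $A$ such that $R_{n,q}(n^{-r_q}\log^An)\to0$.*

*(ii) For every $r>r_q$, we have $R_{n,q}(n^{-r})\to1$.*

We give an informal explanation of the four values in (2.1). The first, $sa_q$, is Ingster's exponent. The value $s\alpha$ corresponds to a feature of width $\sigma$, whose height is at most of order $\sigma^s$. The value $4/(4+\gamma)$ arises because a rough $m$ can imitate a small increase in the innovation variance.

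The value $sb_q$ comes from pairs. About $n^2h^\gamma$ pairs of times have lags so close that $X_t-X_u=e_t-e_u+O(h)$. Bumps of width $h$ and height $h^s$, spread over a unit interval, change the probability of $|e_t-e_u|\lesssim h$ by about $h^{2s+1}$, against a baseline of $h$. The squared signal-to-noise ratio is $n^2h^{4s+1+\gamma}$, which gives $b_2$. A single bump changes that probability by only $h^{2s+2}$. However, residuals locate the pair to within $\sigma$, and this lowers the baseline to $\sigma h$. The ratio is then $n^2h^{4s+3+\gamma}/\sigma$, which gives $b_\infty$. We have $b_2>\alpha$ exactly when $\gamma>4s-3$, and $b_\infty>\alpha$ exactly when $\gamma>4s-2$.

**Corollary 2.1.** *Under the conditions of Theorem 2.1, the exponent $r_q$ equals the exponent $sa_q$ for observable innovations if and only if*

$$\frac p\beta\le\min\Big(2s-\frac32,\ 4+\frac2s\Big)\quad(q=2),\qquad\qquad \frac p\beta\le\min\Big(2s-1,\ 4+\frac4s\Big)\quad(q=\infty).$$

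*Proof.* We always have $b_2<a_2$. If $b_\infty\ge a_\infty$, then $\alpha(2s+1)\ge1+\gamma$, so $\alpha\ge a_\infty$. Hence $r_q=sa_q$ if and only if $\alpha\ge a_q$ and $sa_q\le4/(4+\gamma)$. These are the stated inequalities. □

**Remark 2.1.** The theorem determines the rate up to a factor $n^{o(1)}$. It does not cover $\beta>1$, $s<1/2$ or nonsmooth null densities. The test below uses $s$, $\beta$ and $B$. It is designed to attain the exponent and is not calibrated for small samples.

### 2.2 Construction of the test

Put $\rho_0=n^{-r_q}$, $\rho=\rho_0\log^An$ and $\bar\sigma=\sigma\log^2n$.

*Blocks.* Let $D=2\lceil\log^2n\rceil+1$ and $N=\lfloor n/(8D)\rfloor$. Cut the observations $Z_t=(\mathbf X_{t-1},X_t)$ into $8D$ consecutive blocks of length $N$, and keep every second block. The first $D$ retained blocks are used to estimate $m$. The others form $D$ groups of three.

Let $H$ be a function of $k\le3$ observations. In each group, average $H$ over the $N^k$ tuples whose $i$th member comes from the $i$th block. Let $U[H]$ be the median of these $D$ averages. This use of medians goes back to Nemirovsky & Yudin (1983).

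*Residuals.* Partition $Q$ into $J$ equal dyadic cubes. Let $I_J$ be the indicator that all its arguments lie in one cube. Choose $J_0\asymp\sigma^{-\gamma}$. For each of the $J_0$ cubes and each of the first $D$ blocks, average $X_t$ over the times at which $\mathbf X_{t-1}$ lies in the cube, using zero if there are none. Let $\hat m$ be the median of these averages on that cube. For an observation $(x,y)$ with $x\in Q$, write $z=y-\hat m(x)$ for its residual.

*Kernels.* Let $K$ have a smooth, even Fourier transform with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Then $K\ge c$ on $[-1,1]$. Put $K_h=h^{-1}K(\cdot/h)$ and $\Lambda_h=K_h-K_{2h}$. Define

$$h_*=2n^{-\min\{a_q,\max(\alpha,b_q)\}}\log^2n.$$

Let $\mathcal H$ be the possibly empty set of numbers $2^kh_*$, $k\ge0$, that are less than $2\bar\sigma$. Let $h_0$ be the smallest such number that is at least $2\bar\sigma$. Let $\mathcal U=\{jn^{-2}:j\in\mathbb Z,\ |j|\le n^3\}$ and $\mu_k=\int u^kf_0(u)\,du$.

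We reject $H_0$ if any of the following statistics exceeds its threshold.

**(T1) Moment statistics.** Take $J_2\asymp n^{2\gamma/(4+\gamma)}$ and $J_3\asymp n^{3\gamma/(6+2\gamma)}$, and put

$$H_2=J_2I_{J_2}(x,x')\{\tfrac12(y-y')^2-\mu_2\},\qquad H_3=J_3^2I_{J_3}(x,x',x'')\{\tfrac16(2y-y'-y'')^3-\mu_3\}.$$

Reject if $|U[H_2]|$ or $|U[H_3]|$ exceeds $\rho/\log^2n$.

**(T2) Corrected Bickel–Rosenblatt statistics.** Let $P_0=1$, $P_1=z$, $P_2=z^2-\mu_2$ and $P_3=z^3-3\mu_2z-\mu_3$. These polynomials satisfy $\int P_k(z+\delta)f_0(z)\,dz=\delta^k$. Put

$$\phi_z(u)=K_{h_0}(u-z)-\sum_{k=0}^3\frac{(-1)^k}{k!}P_k(z)f_0^{(k)}(u).$$

For $q=\infty$, reject if $|U[1_Q(x)\phi_z(u)]|>\rho/\log n$ for some $u\in\mathcal U$. For $q=2$, reject if $U[1_Q(x)1_Q(x')\int\phi_z\phi_{z'}]>\rho^2/\log n$.

**(T3) Pair statistics.** For $h\in\mathcal H$, let $J_h\ge J_0$ be the smallest number of dyadic cubes on each of which every $m$ in (A1) oscillates by at most $h/\log n$. Thus $J_h\preceq h^{-\gamma}$. Put

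$$H_{h,w}=J_hI_{J_h}(x,x')\int w(v)^2\Lambda_h(v-z)\Lambda_h(v-z')\,dv.$$

For $q=2$, use $w\equiv1$ and set $\iota_h=1$. For $q=\infty$, use the windows $w(v)=K((v-u)/(2\bar\sigma))$, $u\in\mathcal U$, and set $\iota_h=h$. Reject if some $U[H_{h,w}]$ exceeds $\iota_h\rho^2/\log^3n$.

## 3 Examples

Conditions (A1)–(A3) are in force in each example.

**Example 3.1 (Lipschitz autoregression of order one).** For $p=\beta=1$,

$$r_\infty=\begin{cases}7s/(12s+12),&1/2\le s\le3/4,\\ s/3,&3/4\le s\le1,\\ s/(2s+1),&s\ge1,\end{cases}\qquad r_2=\begin{cases}s/(2s+1),&1/2\le s\le1,\\ s/3,&1\le s\le5/4,\\ 2s/(4s+1),&s\ge5/4.\end{cases}$$

For Lipschitz densities, ignorance of $m$ leaves the supremum norm exponent unchanged. It lowers the $L_2$ exponent from $2/5$ to $1/3$.

**Example 3.2 (Many lags).** For $s=\beta=1$ and $p\ge2$,

$$r_2=\frac2{p+5},\qquad r_\infty=\frac{2p+5}{(p+2)(p+7)}.$$

For large $p$, both are almost twice the exponent $1/(p+2)$ associated with the error of the residuals.

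**Example 3.3 (Very smooth alternatives).** If $\gamma>4$ and $s\ge\max\{4,4/(\gamma-4)\}$, then $r_2=r_\infty=4\beta/(4\beta+p)$. Further smoothness of $f$ does not improve the exponent.

## 4 Proofs

### 4.1 Proof of Theorem 2.1 (i)

Uniform ergodicity makes $\{Z_t\}$ $\varphi$-mixing with geometrically decaying coefficients, uniformly in $(m,f)$. We use two standard consequences (Doukhan, 1994; Eberlein, 1984). First, for every square integrable function $Y$,

$$\operatorname{Var}\Big(\sum_{t=1}^NY(Z_t)\Big)\le CN\operatorname{Var}Y(Z_1).\tag{4.1}$$

Second, the retained blocks are within total variation distance $CDe^{-cN}$ of independent stationary blocks. We may therefore treat them as independent.

Below, expectations of $H$ are taken over independent stationary arguments $Z^{(i)}$, with $\hat m$ held fixed.

**Lemma 4.1.** *With probability at least $1-e^{-D/8}$, we have $|U[H]-\mathrm EH|\le Cv(H)$, where*

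$$v(H)^2=\sum_{\emptyset\ne S\subset\{1,\dots,k\}}N^{-|S|}\,\mathrm E\big[\mathrm E[H\mid Z^{(i)},i\in S]^2\big].$$

*Proof.* Take the Hoeffding decomposition of $H$. Apply (4.1) successively to each argument of the component indexed by $S$. This bounds the variance of a group average by $Cv(H)^2$. By Chebyshev's inequality, each group average is within $Cv(H)$ of $\mathrm EH$ with probability at least $3/4$. Hoeffding's inequality gives the assertion for the median. □

The test uses polynomially many functions $H$, so the bound holds for all of them with probability tending to one. Put $g=f-f_0$. The logarithmic powers hidden in $\preceq$ do not depend on $A$, which is chosen sufficiently large at the end.

*Step 1. (Residuals)* Within one block, the number of visits to one of the $J_0$ cubes has mean of order $N/J_0\asymp(\sigma\log n)^{-2}$. Its variance, and the variance of the sum of the corresponding innovations, are $O(N/J_0)$. Thus, with probability at least $3/4$, the block average is within $C\sigma\log n$ of $m$ throughout the cube. Taking medians and a union bound shows that $\delta=m-\hat m$ satisfies

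$$\sup_Q|\delta|\le\bar\sigma$$

with probability tending to one. We fix such an $\hat m$.

*Step 2. (Moments)* Put $\Delta_k=\int u^kg(u)\,du$. The probability that $k$ independent draws from $\pi$ share one of $J$ cubes is of order $J^{1-k}$. On each cube, $m$ oscillates by $O(J^{-1/\gamma})$. Consequently,

$$\mathrm EH_k=c_k\{\Delta_k+O(J_k^{-k/\gamma})\},\qquad c_k\asymp1,\quad k=2,3.$$

For $k=3$, the term linear in $2m(x)-m(x')-m(x'')$ vanishes by exchangeability. Also,

$$v(H_2)^2\preceq n^{-1}+J_2n^{-2},\qquad v(H_3)^2\preceq n^{-1}+J_3n^{-2}+J_3^2n^{-3}.$$

Since $r_q<1/2$ and $r_q\le4/(4+\gamma)<9/(6+2\gamma)$, both biases and both $v(H_k)$ are $\preceq\rho_0$. Hence (T1) accepts under $H_0$. It rejects if $|\Delta_2|+|\Delta_3|\ge\rho/\log n$.

*Step 3. (Wide features)* We use Bernstein's inequality: if the Fourier transform of $F$ is supported in $[-1/h,1/h]$, then $\|F'\|_q\le\|F\|_q/h$.

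By (A2), $f_0$ is a Schwartz function. Since $h_0\le n^{-c}$, the functions $K_{h_0}*f_0-f_0$ and $\Lambda_h*f_0$, $h\in\mathcal H$, are smaller than any power of $n$ in both norms. Taylor's formula and the defining property of $P_k$ give, for $|d|\le\bar\sigma$,

$$\Big\|\int\phi_{z+d}\,f(z)\,dz-(K_{h_0}*g)(\cdot-d)\Big\|_q\lesssim\bar\sigma^4+n^{-1}+|\Delta_2|+|\Delta_3|.$$

Let $\bar\phi=\mathrm E[1_Q(x)\phi_z]$. Because $h_0\ge2\bar\sigma$ and $\bar\sigma^4\lesssim\rho_0$, we obtain

$$\|\bar\phi-\pi(Q)K_{h_0}*g\|_q\le\tfrac12\pi(Q)\|K_{h_0}*g\|_q+C(\rho_0+|\Delta_2|+|\Delta_3|).\tag{4.2}$$

For $q=\infty$, the function in (T2) has mean $\bar\phi(u)$ and $v^2\preceq(nh_0)^{-1}\le\rho_0^2$. The function $\bar\phi$ has derivative $O(n)$ and is $O(1/n)$ outside $[-n,n]$. Restricting its supremum to $\mathcal U$ therefore costs $O(1/n)$.

For $q=2$, the mean is $\|\bar\phi\|_2^2$. Given $x\in Q$, the residual has a bounded density and bounded moments. Hence $\mathrm E[1_Q(\int\phi_zF)^2]\lesssim\|F\|_2^2$ for all $F\in L_2$, and $\mathrm E[1_Q\|\phi_z\|_2^2]\lesssim1/h_0$. It follows that

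$$v^2\preceq\|\bar\phi\|_2^2/n+(n^2h_0)^{-1}\le\rho_0^2\|\bar\phi\|_2^2+\rho_0^4.$$

By (4.2), (T2) accepts under $H_0$. It rejects if $\|K_{h_0}*g\|_q\ge\rho/2$ and $|\Delta_2|+|\Delta_3|<\rho/\log n$.

*Step 4. (Narrow features)* Let $h\in\mathcal H$. This requires $b_q>\alpha$, so $h\ge n^{-b_q}$ and $r_q\le sb_q$. Put $G=\Lambda_h*f$. Given $x,x'$ in the same cube, the integral in $H_{h,w}$ has mean

$$\mathcal I=\int w(v)^2G(v-\delta(x))G(v-\delta(x)-d)\,dv,\qquad d=\delta(x')-\delta(x).$$

Since $\hat m$ is constant on the cube, $|d|\le h/\log n$.

The function $F=wG(\cdot-\delta(x))$ has Fourier transform supported in $[-2/h,2/h]$. By Parseval's identity, $\int F(v)F(v-d)\,dv\ge\frac12\|F\|_2^2$. For $q=2$, this says $\mathcal I\ge\frac12\|G\|_2^2$. For $q=\infty$, the bound $\|w-w(\cdot-d)\|_1\lesssim|d|$ gives

$$\mathcal I\ge\tfrac12\|F\|_2^2-C|d|\,\|G\|_\infty^2.$$

Suppose that $\|G\|_\infty\gtrsim\rho/\log n$. Then $|G|$ attains its maximum at some $v_0\in[-n,n]$. By Bernstein's inequality, $|G|\ge\frac34\|G\|_\infty$ within distance $h/4$ of $v_0$. Center the window at the point of $\mathcal U$ nearest to $v_0$. Then $w\ge c$ within distance $h/4$ of $v_0+\delta(x)$, so $\|F\|_2^2\gtrsim h\|G\|_\infty^2$. For either $q$, we conclude that

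$$\|G\|_q\gtrsim\rho/\log n\quad\Longrightarrow\quad\mathrm EH_{h,w}\gtrsim\iota_h\|G\|_q^2\ \text{ for some }w.\tag{4.3}$$

By Young's inequality, the conditional mean of $H_{h,w}$ given one argument has second moment at most $C\sup_d\|w^2G(\cdot-d)\|_2^2$. Moreover, $\|\Lambda_h*\Lambda_h\|_2^2\lesssim1/h$. This gives $\mathrm EH_{h,w}^2\lesssim J_h/h$ for $q=2$. For $q=\infty$, it gives

$$\mathrm EH_{h,w}^2\lesssim J_h\iint w(v)^2w(v')^2(\Lambda_h*\Lambda_h)^2(v-v')\,dv\,dv'\lesssim J_h\bar\sigma/h.$$

Therefore

$$\frac{v(H_{h,w})^2}{\iota_h^2}\preceq\begin{cases}\|G\|_2^2/n+n^{-2}h^{-1-\gamma},&q=2,\\ \sigma\|G\|_\infty^2/(nh^2)+\sigma n^{-2}h^{-3-\gamma},&q=\infty.\end{cases}$$

In each case the second term is at most $n^{-4sb_q}\le\rho_0^4$. Since $\gamma\ge1$, we also have $\{\sigma/(nh^2)\}^2\le\sigma n^{-2}h^{-3-\gamma}$. Hence

$$v(H_{h,w})\preceq\iota_h(\rho_0\|G\|_q+\rho_0^2).$$

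Under $H_0$, the function $G$ is negligible and (T3) accepts. If $\|\Lambda_h*g\|_q\gtrsim\rho/\log n$, then (T3) rejects by (4.3).

*Step 5. (Conclusion)* Write

$$g=K_{h_0}*g+\sum_{h\in\mathcal H}\Lambda_h*g+(g-K_{h_*}*g).$$

The last term is $O(h_*^s)$ uniformly. By the tail bound, its $L_2$ norm outside $[-C\log n,C\log n]$ is $O(1/n)$. Its $L_q$ norm is thus $\preceq\rho_0$.

If $\|g\|_q\ge\rho$, then either $\|K_{h_0}*g\|_q\ge\rho/2$, or $\|\Lambda_h*g\|_q\gtrsim\rho/\log n$ for some $h\in\mathcal H$. By Steps 2–4, the test rejects in both cases and accepts under $H_0$. All of this holds with probability tending to one, uniformly in $(m,f)$. □

### 4.2 Tools for the lower bound

We construct priors indexed by $\lambda\in[0,1]$ and supported on pairs $(m,f)$ satisfying (A1) and (A3). One endpoint lies in the null. The other lies in the alternative with probability tending to one. It suffices to show that

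$$\frac d{d\lambda}\mathrm E_\lambda[T]\to0\quad\text{uniformly in }\lambda\text{ and in tests }T,\tag{4.4}$$

where $\mathrm E_\lambda$ averages over the prior and the data.

We may start the chain from $\mathbf X_0\sim f_0^{\otimes p}$, independently of $(m,f)$. Indeed, the bounds below change only by constants if the chain is run for $2n$ steps. Its last $n+p$ values are then within total variation distance $Ce^{-cn}$ of a stationary sample.

Write $W_t=\mathbf X_{t-1}$. A *kernel* with $k$ *vertices* is a function $\Phi(w_1,z_1;\dots;w_k,z_k)$ whose Lebesgue integral in each $z_i$ is zero. It may depend on the coefficients of the prior. Put

$$S(\Phi)=\sum_{t_1,\dots,t_k\text{ distinct}}\frac{\Phi(W_{t_1},e_{t_1};\dots;W_{t_k},e_{t_k})}{f(e_{t_1})\cdots f(e_{t_k})}.$$

Then

$$\mathrm E_\lambda[T\,S(\Phi)]=\mathrm E_{\rm prior}\int T\sum_{t_1,\dots,t_k\text{ distinct}}\Phi\prod_{t\notin\{t_1,\dots,t_k\}}f(e_t)\ f_0^{\otimes p}(\mathbf X_0)\,dX.\tag{4.5}$$

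In this integral, $T$ and $W_t$ do not depend on the coefficients of $m$, whereas $e_t=X_t-m(W_t)$ does.

Call a bounded function $\Gamma\ge0$ a *majorant* of $\Phi$ if

$$\Phi^2\le\Gamma\prod_{i=1}^k\frac{f(z_i)}{1+z_i^2}.$$

Let $\mathrm P^*$ be the law under which the $X_t$ are iid standard Cauchy. Under this law we still write $e_t=X_t-m(W_t)$.

**Lemma 4.2.** *Fix $(m,f)$ satisfying (A1) and (A3). If $\Gamma$ is a majorant of $\Phi$, then*

$$\mathrm E_{m,f}[S(\Phi)^2]\le C_k\sum_{t_1,\dots,t_k\text{ distinct}}\mathrm E^*\big[\Gamma(W_{t_1},e_{t_1};\dots;W_{t_k},e_{t_k})\big].\tag{4.6}$$

*Proof.* Split the sum according to the order of the times, the set of consecutive gaps that are at most $p$, and the values of those gaps. There are boundedly many such patterns, so we may fix one.

The times now form runs separated by gaps exceeding $p$. To a run from $u$ to $u'$ attach the path segment $(X_{u-p},\dots,X_{u'})$. The segments of different runs are disjoint, and the summand is a function of them. The final coordinate of a segment enters the summand only through the corresponding variable $z_i$.

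Group the summands by the end time of the last run. Since $\int\Phi\,dz_i=0$, the resulting terms are martingale differences, so their second moments add.

Given the earlier path, the density of the last segment is a product of factors $f(e_t)$. Keep the factors at the selected times. These are functions of the segment alone. Bound each other factor by $C/(1+X_t^2)$, using boundedness of $m$. The resulting measure does not depend on the earlier path. We may therefore hold the last segment fixed and repeat the argument for the preceding run.

After all runs have been treated, we have a sum of integrals of $\Phi^2/\prod_if(e_{t_i})$, with Cauchy weights on the unselected coordinates. The majorant inequality and $1+X_t^2\lesssim1+e_t^2$ give (4.6). □

A *weight* of $\Phi$ is a bound for the sum on the right of (4.6) that holds throughout the support of the prior. A kernel of weight $V$ satisfies

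$$|\mathrm E_\lambda[T\,S(\Phi)]|\lesssim V^{1/2}.$$

The next lemma lets us compute weights by adding vertices successively. Given a mesh $l>0$, write $w\sim w'$ if $|w-w'|\le5l$, and put $\nu=nl^p$.

**Lemma 4.3.** *The following bounds hold under $\mathrm P^*$, up to constants, for all $a,h>0$.*

*(a) The expected number of pairs $t\ne u$ with $W_t\sim W_u$ is at most $n\nu$. If also $|e_t-e_u|\le2h$, the bound is $n\nu h+\nu$. If in addition $|e_t|\le2a$, it is $n\nu ah+\nu$.*

*For (b) and (c), condition on $Z_v$ for a bounded number of times $v$. The points and intervals may depend on these observations.*

*(b) The expected number of further times $t$ with $W_t\sim w$ is at most $\nu+1$. If $e_t$ must also lie in a given interval of length $4h$, the bound is $\nu h+1$.*

*(c) Suppose that $d\in\{1,2\}$ of $e_t,e_u$ must lie in given intervals of length $4h$. The expected number of such pairs of further times with $W_t\sim W_u$ is at most $n\nu h^d+\nu+1$.*

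*Proof.* Call two times adjacent if they differ by at most $p$. If $t$ is adjacent to none of a set of times, then $Z_t$ is independent of their observations. Both $W_t$ and $e_t$ given $W_t$ have bounded densities. This gives the first term of each bound.

For any $t>u$, we have $\mathrm P^*(W_t\sim W_u)\lesssim l^p$. To see this, expose $X_{t-p},\dots,X_{t-1}$ in order. Each must fall within $5l$ of an earlier variable. There are $O(n)$ adjacent pairs, which proves (a). In (b), only boundedly many times are adjacent to the given ones.

In (c), only $O(n)$ pairs involve an adjacency. All but boundedly many of them have a member more than $2p$ away from the given times. Then either that member is adjacent to no other time under consideration, or the pair is independent of the given observations. In both cases the conditional probability of $W_t\sim W_u$ is $O(l^p)$. □

Unless stated otherwise, all random coefficients below are independent with density $\varpi$, the standard normal density conditioned on $[-\log n,\log n]$.

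Fix a Lipschitz function $\psi:\mathbb R^p\to[0,1]$ that equals one on $[-1,2]^p$ and vanishes outside $[-2,3]^p$. For an amplitude $\tau$ that is a negative power of $n$, put

$$l=(\tau\log^2n)^{1/\beta},\qquad\psi_j(x)=\psi(x/l-j),\qquad j(x)=\lfloor x/l\rfloor\in\mathbb Z^p.$$

The function $\tau\sum_j\theta_j\psi_j$ has supremum norm $O(\tau\log n)$ and $\beta$-Hölder constant $O(\tau l^{-\beta}\log n)=o(1)$. It therefore satisfies (A1) for large $n$. Note that $\nu\preceq n\tau^\gamma$.

We shall integrate (4.5) by parts in these coefficients a bounded number of times. The boundary terms total $O(1/n)$ and will be omitted. Indeed, each contains $\varpi$ or one of its derivatives at $\pm\log n$, which is smaller than any power of $n$. This factor multiplies polynomially many integrals. In each integral, boundedly many factors are at most $n^C/(1+e_t^2)$ and the others are $f(e_t)$. For a coefficient indexed by $j\in\mathbb Z^p$, some $W_t$ is restricted to the support of its bump. The integral is then at most $n^C$ times the Cauchy measure of that support, which is summable in $j$.

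### 4.3 Proof of Theorem 2.1 (ii)

We prove a lower bound for each term in (2.1).

Fix a nonzero smooth function $\tilde\chi$, supported in $[-1,1]$, with integral zero. For an integer $M\ge1$, put $\chi=\tilde\chi^{(M)}$. Given $h=n^{-b}$, write

$$\eta=h^s/\log^2n,\qquad\chi_i^{(k)}(z)=\chi^{(k)}(z/h-2i),\qquad0\le i\le1/(2h).$$

Put $\chi_i=\chi_i^{(0)}$, and define $\tilde\chi_i$ in the same way. Consider

$$f=f_0+\lambda\eta\sum_i\xi_i\chi_i.\tag{4.7}$$

If $|\xi_i|\le\log n$ and $n$ is large, this is a density satisfying (A3) and $f\ge f_0/2$.

For $q=\infty$, we take $\xi_0=1$ and all other $\xi_i=0$. For $q=2$, the $\xi_i$ are random. In both cases, at $\lambda=1$, we have $\|f-f_0\|_q\gtrsim\eta$ with probability tending to one.

*Step 1. (The exponent $sa_q$)* This is Ingster's argument. Take $m=0$, $\lambda=1$ and $b>a_q$, so that the data are iid.

For $q=\infty$, the chi-square divergence of the sample from the null is at most $\exp(Cn\eta^2h)-1$, which tends to zero. For $q=2$, take the $\xi_i$ to be independent signs. The second moment of the mixture likelihood ratio is at most

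$$\prod_i\cosh\Big(Cn\eta^2\int\chi_i^2/f_0\Big)\le\exp(Cn^2\eta^4h)\to1.$$

Letting $b\downarrow a_q$ proves $R_{n,q}(n^{-r})\to1$ for every $r>sa_q$.

*Step 2. (The exponent $4/(4+\gamma)$)* Here we use a different path. Put $\bar\psi_j=\psi_j/(\sum_k\psi_k^2)^{1/2}$ and

$$m=\lambda\tau\sum_j\theta_j\bar\psi_j,\qquad f=f_0*N(0,(1-\lambda^2)\tau^2).$$

Conditions (A1) and (A3) hold for large $n$. The null holds at $\lambda=1$. At $\lambda=0$, we have $\|f-f_0\|_q\asymp\tau^2$.

Differentiate the likelihood in $\lambda$, and integrate by parts in each $\theta_j$ using $\theta\varpi(\theta)=-\varpi'(\theta)$. We have $\partial_\lambda f=-\lambda\tau^2f''$ and $\sum_j\bar\psi_j^2=1$. Hence the terms with two derivatives at the same time cancel, leaving

$$\frac d{d\lambda}\mathrm E_\lambda[T]=\lambda\tau^2\,\mathrm E_\lambda[T\,S(\Phi)],\qquad\Phi=\sum_j\bar\psi_j(w)\bar\psi_j(w')f'(z)f'(z').$$

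By the Cauchy–Schwarz inequality, $f'^2/f$ is at most the corresponding normal convolution of $f_0'^2/f_0$. Thus $C1\{w\sim w'\}$ is a majorant of $\Phi$. By Lemma 4.3(a), the absolute value of the derivative is

$$\lesssim\tau^2(n\nu)^{1/2}\preceq n\tau^{2+\gamma/2}.$$

This tends to zero when $\tau^2=n^{-r'}$ with $r'>4/(4+\gamma)$. It follows that $R_{n,q}(n^{-r})\to1$ for every $r>4/(4+\gamma)$.

*Step 3. (The prior for the remaining exponent)* In view of Step 1, we may assume $\max(\alpha,b_q)<a_q$. Choose $b$ between these two numbers, arbitrarily close to the smaller one. Then $nh\ge1$.

For $q=\infty$, we also have $nh^2\ge1$, because $a_\infty\le1/2$. Since $b_\infty\le\alpha(5+2\gamma)/(5+\gamma)<2\alpha$, we may further require $h\ge\sigma^2$ in that case.

Let $\tau=hn^\varepsilon$, and define

$$\kappa_2=n\nu\eta^4h\preceq n^{2+\gamma\varepsilon}h^{4s+1+\gamma},\qquad\kappa_\infty=n\nu\eta^4h^3/\sigma\preceq n^{2+\alpha+\gamma\varepsilon}h^{4s+3+\gamma}.$$

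Because $b>\max(\alpha,b_q)$, we can fix $\varepsilon>0$ such that $h/\sigma\le n^{-2\varepsilon}$ and $\kappa_q\le n^{-3\varepsilon}$ for large $n$. Then fix $M$ with $2\varepsilon M\ge3$. Using $s\ge1/2$, $n=\sigma^{-2-\gamma}$ and $\tau\le\sigma$, we obtain

$$\eta^2\le h,\qquad(\nu+1)h^2\preceq(h/\sigma)^2.\tag{4.8}$$

Take $f$ as in (4.7), and let

$$m(x)=\tau\sum_j\theta_j\psi_j(x)+\sigma\sum_j\vartheta_j\psi(x/l_0-j),\qquad l_0=(\sigma\log^2n)^{1/\beta}.$$

The law of $m$ does not depend on $\lambda$. Hence

$$\frac d{d\lambda}\mathrm E_\lambda[T]=\mathrm E_\lambda\Big[T\,S\Big(\eta\sum_i\xi_i\chi_i\Big)\Big].\tag{4.9}$$

*Step 4. (Integration by parts in $\theta$)* Consider a kernel of the form $\sum_i\Phi_i\,\eta\chi_i(z_1)$. Suppose that each $\Phi_i$ does not depend on $z_1$ or on $\theta_{j(w_1)}$, and vanishes whenever $w_1\sim w_a$ for another vertex $a$. We then call the first vertex *isolated*.

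Put $j=j(w_1)$. In (4.5), the innovation at the isolated vertex has derivative $-\tau$ with respect to $\theta_j$. The innovations at the other vertices do not depend on $\theta_j$. Thus

$$\chi_i(e_{t_1})=(-h/\tau)^M\partial_{\theta_j}^M\tilde\chi_i(e_{t_1}).$$

Integrate by parts $M$ times. The derivatives fall on $\varpi(\theta_j)$ and on the factors $f(e_t)$ at unselected times. By Leibniz's rule, $\chi_i(z_1)$ is replaced by a fixed finite linear combination of the expressions

$$\Big(\frac h\tau\Big)^{k_0}\frac{\varpi^{(k_0)}}{\varpi}(\theta_j)\ \tilde\chi_i(z_1)\prod_{a=1}^d\psi_j(w_a')^{k_a}\,h^{k_a}f^{(k_a)}(z_a').\tag{4.10}$$

Here $k_0+\dots+k_d=M$ and $k_1,\dots,k_d\ge1$. The $(w_a',z_a')$ are new vertices, and (4.10) vanishes unless $w_a'\sim w_1$ for all $a$. The ratio $\varpi^{(k_0)}/\varpi$ is a Hermite polynomial up to sign, so its absolute value is $\preceq1$.

Split each new factor as

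$$h^kf^{(k)}=h^kf_0^{(k)}+\lambda\eta\sum_i\xi_i\chi_i^{(k)}.$$

Call the new vertex *smooth* if it carries the first term and a *bump* if it carries the second. Both terms have integral zero, so every resulting function is again a kernel.

By (A2), $(f_0^{(k)})^2\lesssim f/(1+z^2)$. By Lemma 4.3(b) and (4.8), a smooth vertex of order $k$ multiplies the weight by

$$C(\nu+1)h^{2k}\preceq(h/\sigma)^{2k}\le n^{-2\varepsilon k}.\tag{4.11}$$

Also $(h/\tau)^{2k_0}=n^{-2\varepsilon k_0}$. Thus a term with no new bump gains a factor $\preceq n^{-2\varepsilon M}\le n^{-3}$ in its weight.

Apply this operation to the only vertex in (4.9). The terms with no new bump have weight $\preceq n^{-2}$. It remains to treat the terms with at least one new bump.

*Step 5. (The supremum norm)* Here each bump is bounded by $C\eta1\{|z|\le h\}$. By Lemma 4.3(a), the original vertex and one new bump contribute

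$$\eta^4(n\nu h^2+\nu)\lesssim\kappa_\infty\sigma/h$$

to the weight. A further bump contributes the factor $\eta^2(\nu h+1)\preceq h/\sigma$, by (4.8). A smooth vertex also contributes $\preceq h/\sigma$, by (4.11). Hence all terms with $d\ge2$ have weight $\preceq\kappa_\infty$.

A term with $d=1$ has the form $c(w,w')H(z,z')$. Here $|c|\preceq1\{w\sim w'\}$, the factor $c$ does not depend on the $\vartheta_j$, and

$$H(z,z')=\eta^2\tilde\chi(z/h)\chi^{(k)}(z'/h).$$

We use the second part of the prior to spread $H$ along the diagonal. Define

$$\bar H=\frac1\sigma\int_0^\sigma H(z-v,z'-v)\,dv,\qquad\tilde H=\int_0^\sigma\Big(1-\frac v\sigma\Big)H(z-v,z'-v)\,dv.$$

Then $H=\bar H+(\partial_z+\partial_{z'})\tilde H$. Both $\bar H$ and $\tilde H$ have integral zero in each variable. The integrands vanish unless $|z-v|\le h$, so

$$|\bar H|+|\tilde H|/\sigma\lesssim\eta^2(h/\sigma)\,1\{|z|\le2\sigma,\ |z-z'|\le2h\}.$$

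Put $j=\lfloor w/l_0\rfloor$. Since $5l\le l_0$, the function $\psi(\cdot/l_0-j)$ equals one at both $w$ and $w'$. Hence $\partial_z+\partial_{z'}$ acts on $\tilde H$ in (4.5) as $-\sigma^{-1}\partial_{\vartheta_j}$. One integration by parts replaces $cH$ by the three kernels

$$c\bar H,\qquad-c\,\vartheta_j\tilde H/\sigma,\qquad-c\,\tilde H\,\psi(w''/l_0-j)f'(z'').$$

By Lemma 4.3(a), the first two have weight

$$\preceq\eta^4(h/\sigma)^2(n\nu\sigma h+\nu)\lesssim\kappa_\infty.$$

In the third, the first two vertices contribute $\preceq\sigma^2\kappa_\infty$. Since $\eta^2\le h$, we have

$$f'(z)^2\lesssim\big(1+h^{-1}1\{|z|\le h\}\big)\frac{f(z)}{1+z^2}.$$

By Lemma 4.3(b) with mesh $l_0$, the last vertex contributes $C(nl_0^p+1/h)\preceq\sigma^{-2}$. The third kernel therefore also has weight $\preceq\kappa_\infty$.

Thus the absolute value of (4.9) is $\preceq\kappa_\infty^{1/2}+n^{-1}$, which proves (4.4) for $q=\infty$.

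*Step 6. (The $L_2$ norm)* We now alternate integrations by parts in $\theta$ and in $\xi$. Since $\gamma\ge1$,

$$(\nu\eta^2)^2=\kappa_2l^p/h\preceq\kappa_2n^\varepsilon,\qquad\text{so}\qquad\nu\eta^2\preceq n^{-\varepsilon}.\tag{4.12}$$

Call a vertex *open* if it carries a factor $\eta\sum_i\xi_i\chi_i^{(k)}(z)$. Call two vertices *linked* if they jointly carry $\eta^2\sum_i\chi_i^{(k)}(z)\chi_i^{(k')}(z')$. In both definitions we allow $\tilde\chi_i$ in place of $\chi_i^{(k)}$ and ignore powers of $\lambda$. An open factor is $\preceq\eta$ in absolute value. A linked factor is bounded by $C\eta^2\,1\{|z-z'|\le2h\}$. Both are supported where $f\ge c$.

A *chain of length* $k\ge0$ is a kernel with vertices $t_0,u_0,\dots,t_k,u_k$ and boundedly many additional vertices, such that:

- it vanishes unless $w_{t_a}\sim w_{u_a}$ for every $a$;
- the vertex $u_{a-1}$ is linked to $t_a$ for $1\le a\le k$, and $t_0$ and $u_k$ are open;
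- each additional vertex is smooth or open, and its $w$ must satisfy $w\sim w_{t_a}$ for some $a$;
- the remaining factor is $\preceq1$ in absolute value and depends only on the $w$'s and the $\theta_{j(w_{t_a})}$.

The terms left at the end of Step 4 are chains of length zero.

To find the weight of a chain, count its pairs in order and then its additional vertices. The first pair contributes $\eta^4n\nu=\kappa_2/h$. By Lemma 4.3(c), each later pair contributes

$$\eta^4(n\nu h+\nu+1)\preceq n^{-\varepsilon}.$$

By (4.11) and (4.12), each additional vertex contributes $\preceq1$. A chain of length $k$ therefore has weight

$$\preceq(\kappa_2/h)\,n^{-\varepsilon k}.\tag{4.13}$$

Take such a chain, and integrate by parts in the coefficient $\xi_i$ carried by $u_k$. In (4.5), the derivative falls either on another open factor or on a factor $f(e_t)$ at an unselected time. In the first case, $u_k$ becomes linked to that open vertex. In the second, it becomes linked to a new vertex carrying $\chi_i$. We split the second case by the indicator that the new vertex satisfies $w\sim w_a$ for some existing vertex $a$. This indicator depends only on the $w$'s, so both parts are kernels. There are three outcomes.

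(a) *The vertex $u_k$ is linked to $t_0$.* For $k=0$, Lemma 4.3(a) gives the weight $\preceq\eta^4(n\nu h+\nu)\lesssim\kappa_2$. For $k\ge1$, both innovations of the last pair are now restricted. By Lemma 4.3(c), (4.8) and (4.12), that pair contributes

$$\eta^4(n\nu h^2+\nu+1)\preceq h.$$

The weight is again $\preceq\kappa_2$.

(b) *The vertex $u_k$ is linked to an additional open vertex, or to a new vertex close to an existing one.* Count that vertex last. By Lemma 4.3(b), it contributes $\eta^2(\nu h+1)\preceq h$. The weight is $\preceq\kappa_2$.

(c) *The vertex $u_k$ is linked to a new vertex $t_{k+1}$ that is close to no existing one.* Then $j(w_{t_{k+1}})$ differs from every earlier $j(w_{t_a})$, so $t_{k+1}$ is isolated. Apply Step 4 to it. The terms with no new bump have weight $\preceq(\kappa_2/h)\cdot n\cdot n^{-3}\le\kappa_2$. In every other term, designate one new bump as $u_{k+1}$. That term is a chain of length $k+1$.

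Thus a chain of length $k$ can be replaced by boundedly many kernels of weight $\preceq\kappa_2$ and boundedly many chains of length $k+1$. Stop at $k=\lceil1/\varepsilon\rceil$. By (4.13) and $nh\ge1$, the remaining chains also have weight $\preceq\kappa_2$.

The numbers of kernels and of vertices depend only on $M$ and $\varepsilon$. Hence the absolute value of (4.9) is $\preceq\kappa_2^{1/2}+n^{-1}$, which proves (4.4) for $q=2$.

*Step 7. (Conclusion)* In Steps 5 and 6, the alternatives are at distance at least $cn^{-sb}/\log^2n$ from $f_0$ with probability tending to one. The exponent $b$ can be taken arbitrarily close to $\max(\alpha,b_q)$. Therefore $R_{n,q}(n^{-r})\to1$ for every $r>s\max(\alpha,b_q)$. Together with Steps 1 and 2, this proves the assertion for every $r>r_q$. □
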